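\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\def\al{\alpha}\def\ga{\gamma}\def\ka{\kappa}\def\la{\lambda}
\def\si{\sigma}\def\ep{\varepsilon}\def\Th{\Theta}
\def\X{{\boldsymbol X}}\def\bmu{{\boldsymbol\mu}}\def\zero{{\boldsymbol 0}_p}
\def\pO{\hat p_2^{(\pi_0)}}\def\pH{\hat p_2^{(\pi_{b,a})}}
\newcommand{\av}[1]{\langle #1\rangle}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1.}\ \ }{\hfill$\Box$\par\bigskip}

\begin{document}
\title{Necessary and Sufficient Conditions for Improved Bayesian Prediction of a Chi-squared Variable Using a Normal Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The density of a future Chi-squared variable with $n_2$ degrees of freedom is to be estimated under Kullback-Leibler loss. The data are a Chi-squared variable with $n_1$ degrees of freedom and a $p$-variate normal vector with unknown mean, and all three variables share an unknown scale. For a family of hierarchical priors indexed by $(b,a)$, Hamura and Kubokawa gave sufficient conditions for improving on the best equivariant predictive density when $b=1$ or $b=n_1/2$. We show that improvement occurs if and only if $b\ge\min\{1,n_1/2\}$ and the risk is not increased when the normal mean is zero. This is proved for all $b\le(n_1+n_2)/2$, and for all $b>0$ under a condition on $p$ that holds for every normal random sample. We also obtain an explicit range of dominating priors, $1\le b\le n_1/2$ and $(1-1/b)p/2\le a<p/2$, which does not depend on $n_2$.
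\end{abstract}

\section{Introduction}
Let
\[
\X\sim{\rm N}_p(\bmu,\eta^{-1}I_p),\qquad V\sim\eta^{-1}\chi^2(n_1),\qquad W\sim\eta^{-1}\chi^2(n_2)
\]
be independent. The integer $p\ge1$ and the real numbers $n_1,n_2>0$ are given, whereas $\bmu\in\mathbb R^p$ and $\eta>0$ are unknown. Having observed $(\X,V)$, we estimate the density $p_2(\cdot|\eta)$ of $W$ by a density $\hat p_2(\cdot;\X,V)$, whose risk is
\[
R((\bmu,\eta),\hat p_2)=E_{(\bmu,\eta)}\Big[\log\frac{p_2(W|\eta)}{\hat p_2(W;\X,V)}\Big].
\]

A prior $\pi$ yields the Bayesian predictive density $\hat p_2^{(\pi)}$, the posterior mean of $p_2(\cdot|\eta)$. The benchmark is $\pO$ with $\pi_0(\bmu,\eta)=\eta^{-1}$, which is best equivariant and ignores $\X$. Its competitors come from the priors
\[
\pi_{b,a}(\bmu,\eta)=\eta^{-a-1}\int_0^1{\rm N}_p\Big(\bmu\,\Big|\,\zero,\frac{1-\ga}{\ga\eta}I_p\Big)(1-\ga)^{b-1}\ga^{-a-1}d\ga,\qquad b>0,\quad a<p/2,
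\]
of the type used by Maruyama and Strawderman (2005, 2012). Hamura and Kubokawa (2020) proved that $\pH$ dominates $\pO$ in the following cases.
\begin{itemize}
\item $b=n_1/2$, and $a$ satisfies an integral inequality (their Theorem 3.1). They showed that the inequality is also necessary when $n_2=2$.
\item $b=1$, and either $n_1>2$ and $a\ge0$, or $p\ge2$ and $a=p/2-1$ (their Theorems 3.2 and 3.3).
\end{itemize}
Both values of $b$ are chosen so that an integral in $\pH$ simplifies.

In Section \ref{sec:dom} we give a condition that is necessary and sufficient. It applies to every $n_2$ and to every $b\le(n_1+n_2)/2$. It applies to all $b>0$ if $n_1+n_2\ge\max\{2,(p+30)/17\}$. We also give an explicit sufficient condition along the whole segment $1\le b\le n_1/2$. At $b=n_1/2$ it supplies dominating priors for all $n_2$, whereas the earlier inequality has no solution once $n_2$ is large. In place of closed forms, the proofs use a Riccati equation for the logarithmic derivative of the marginal density.

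The gain from using $\X$ has its origin in point estimation of the variance, where it was discovered by Stein (1964). Smooth improved estimators are due to Brewster and Zidek (1974) and Strawderman (1974), and Kubokawa (1994) gave a general method of constructing improvements. The Bayes estimator of the variance for $b=n_1/2$ was studied by Maruyama and Strawderman (2006), and Maruyama (2026) found a closed-form sufficient condition for its minimaxity under entropy loss.

In prediction, shrinkage priors for the normal model with unknown variance were treated by Kato (2009) and Boisbunon and Maruyama (2014). We borrow several devices from earlier work. Writing a predictive risk difference as an integral over the sample size is due, in the normal model, to George, Liang and Xu (2006), and Komaki (2026) developed this approach for the shape parameter of a gamma model. Li and Komaki (2026) compared predictive risks in gamma models through the beta-gamma coupling that appears in (\ref{eq:coupling}) and (\ref{eq:U}). Conditioning on a Poisson variable and taking differences in its value follows Hamura and Kubokawa (2020). The sign change argument in Lemma \ref{lem:elem}(ii) is classical (Karlin (1968)).

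\section{Bayesian Predictive Densities}
We first put the predictive densities into a form that is convenient for general $b$. Throughout, let
\[
k=\frac{n_1}2,\qquad K=\frac{n_1+n_2}2,\qquad \al=\frac p2-a>0,\qquad c=b-1 .
\]
Propositions 2.1 and 2.2 of Hamura and Kubokawa (2020) state that
\begin{align}
\pO(w;\X,V)&=\frac{V^kw^{n_2/2-1}}{B(k,n_2/2)(V+w)^K},\nonumber\\
\pH(w;\X,V)&=\frac{w^{n_2/2-1}}{B(k+\al,n_2/2)}\,
\frac{\int_0^1(1-\ga)^c\ga^{\al-1}(V+w+\ga\|\X\|^2)^{-K-\al}d\ga}{\int_0^1(1-\ga)^c\ga^{\al-1}(V+\ga\|\X\|^2)^{-k-\al}d\ga}.\label{eq:HK}
\end{align}

For $t\in\mathbb R$, write $x=x(t)=e^t/(1+e^t)$ and $y=1-x$. A prime denotes $d/dt$, so that $x'=xy=-y'$. For $\ka,s>0$, define
\begin{equation}
f_{\ka,s}(t)=\frac{x^sy^\ka}{B(s,\ka)},\qquad
M_\ka(t)=\int_0^\infty(1-e^{-z})^cf_{\ka,\al}(t-z)\,dz,\qquad L_\ka=\log M_\ka .\label{eq:M}
\end{equation}
Here $f_{\ka,s}$ is the density of the logarithm of the ratio of independent $\chi^2(2s)$ and $\chi^2(2\ka)$ variables. Let $\av g_{\ka,s}=\int_{\mathbb R}gf_{\ka,s}\,dt$, and set
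\[
\Phi(\ka,s)=\av{L_\ka}_{\ka,s},\qquad D(s)=\Phi(K,s)-\Phi(k,s).
\]

\begin{prp}\label{prp:risk}
We have
\[
\pH(w;\X,V)=\pO(w;\X,V)\,\frac{M_K(\log\{\|\X\|^2/(V+w)\})}{M_k(\log\{\|\X\|^2/V\})}.
\]
If $\theta=\eta\|\bmu\|^2$ and $Z\sim{\rm Po}(\theta/2)$, then
\begin{equation}
R((\bmu,\eta),\pO)-R((\bmu,\eta),\pH)=E[D(p/2+Z)].\label{eq:risk}
\end{equation}
\end{prp}

Thus $D(p/2)$ is the reduction in risk at $\bmu=\zero$.

We record the properties of $M_\ka$ that will be used. By (\ref{eq:M}), $M_\ka(t)\to1$ as $t\to\infty$. Euler's integral for the hypergeometric function $F$ gives
\begin{equation}
M_\ka(t)=\frac{B(\al,b)}{B(\al,\ka)}\,e^{\al t}F(\al,\al+\ka;\al+b;-e^t),\qquad\text{and in particular}\quad M_b=x^\al .\label{eq:hyp}
\end{equation}
The hypergeometric equation reads $M_\ka''+\{(c-\al)y+\ka x\}M_\ka'=\al cyM_\ka$. Hence $\phi=\phi_\ka=L_\ka'$ satisfies the Riccati equation
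\begin{equation}
\phi'+\phi^2+\{(c-\al)y+\ka x\}\phi-\al cy=0.\label{eq:ric}
\end{equation}
Finally, let $\ka_1<\ka_2$ and $e^{-Y}\sim{\rm Beta}(\ka_1,\ka_2-\ka_1)$. The beta-gamma decomposition gives
\begin{equation}
f_{\ka_1,s}(t)=E[f_{\ka_2,s}(t-Y)],\qquad M_{\ka_1}(t)=E[M_{\ka_2}(t-Y)].\label{eq:coupling}
\end{equation}

\section{Dominance Conditions}\label{sec:dom}
The main result reduces the comparison of the two risk functions to a lower bound on $b$ and a comparison at $\bmu=\zero$.

\begin{thm}\label{thm:main}
Suppose that
\begin{equation}
b\le\frac{n_1+n_2}2\qquad\text{or}\qquad n_1+n_2\ge\max\Big\{2,\frac{p+30}{17}\Big\}.\label{eq:scope}
\end{equation}
Then $\pH$ dominates $\pO$ if and only if
\begin{equation}
b\ge\min\{1,n_1/2\}\qquad\text{and}\qquad D(p/2)\ge0.\label{eq:iff}
\end{equation}
In that case $R((\bmu,\eta),\pH)<R((\bmu,\eta),\pO)$ whenever $\bmu\ne\zero$.
\end{thm}

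By (\ref{eq:hyp}), $D(p/2)$ is a difference of two one-dimensional integrals of known functions. The necessity of (\ref{eq:iff}) is proved without (\ref{eq:scope}). We have not settled sufficiency when both alternatives in (\ref{eq:scope}) fail, except for $b=1$, which is covered by Theorem \ref{thm:one}.

The next condition requires no integration and does not involve $n_2$.

\begin{thm}\label{thm:explicit}
Suppose that
\[
1\le b\le\frac{n_1}2\qquad\text{and}\qquad\Big(1-\frac1b\Big)\frac p2\le a<\frac p2 .
\]
Then $\pH$ dominates $\pO$ for every $n_2>0$. The two risks are equal only when $b=1$, $a=0$ and $\bmu=\zero$.
\end{thm}

At $b=1$ this range of $a$ is exact, and no condition on $n_1$ is needed.

\begin{thm}\label{thm:one}
Let $p\ge1$ and $n_1,n_2>0$ be arbitrary.
\begin{itemize}
\item[\rm(i)] If $b=1$, then $\pH$ dominates $\pO$ if and only if $0\le a<p/2$.
\item[\rm(ii)] If $b>1$ and $a\le0$, then $D(p/2)<0$, so $\pH$ does not dominate $\pO$.
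\end{itemize}
\end{thm}

For a range of $b$ that includes $b=n_1/2\ge1$, condition (\ref{eq:iff}) is a threshold on $a$.

\begin{cor}\label{cor:threshold}
Suppose that $\max\{1,n_1/2\}\le b\le(n_1+n_2)/2$. Then the equation $D(p/2)=0$ has exactly one solution $a=a^*<p/2$, and $\pH$ dominates $\pO$ if and only if $a^*\le a<p/2$. When $b=n_1/2>1$, we have $0<a^*<p/2-p/n_1$ for every $n_2$.
\end{cor}

\section{Examples}
Consider first two samples from ${\rm N}_p(\bmu,\eta^{-1}I_p)$ of sizes $N_1,N_2\ge2$, the first observed and the second not. Let $V$ and $W$ be their residual sums of squares, and let $\X$ be the rescaled mean of the first sample. Then $n_i=p(N_i-1)$, so $n_1+n_2\ge2p$ and (\ref{eq:scope}) holds. Theorem \ref{thm:main} therefore classifies all the priors $\pi_{b,a}$ in this model.

Next let $b=n_1/2$ and $n_2>2$. With $\psi$ the digamma function, the condition in Theorem 3.1 of Hamura and Kubokawa (2020) is
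\[
\frac{2\al}{n_2}\Big\{\psi\Big(K+\frac p2\Big)-\psi\Big(k+\frac p2\Big)\Big\}
\le\int_0^1\frac{(1-\ga)^{K+p/2-1}}{\ga}\Big\{1-\Big(1+\frac{\al\ga}{K-1}\Big)^{-K}\Big\}d\ga .
\]
The right-hand side is at most $\al/(K-1)$. The condition thus forces $\psi(K+p/2)-\psi(k+p/2)\le n_2/(n_1+n_2-2)$, which is false for large $n_2$ whatever the value of $a$. By contrast, for $n_1\ge2$, Theorem \ref{thm:explicit} gives dominance for all $n_2$ as soon as $p/2-p/n_1\le a<p/2$.

Finally, the simulations of Hamura and Kubokawa (2020) use $p=14$ and $n_1,n_2\in\{3,5\}$. For $b=n_1/2$, Theorem \ref{thm:explicit} proves dominance for $7/3\le a<7$ when $n_1=3$, and for $21/5\le a<7$ when $n_1=5$. Their simulations suggested that $a=0$ fails for this $b$, and Theorem \ref{thm:one}(ii) proves that it does.

\section{Appendix}
Section \ref{sec:lem} collects consequences of (\ref{eq:ric}), and Section \ref{sec:pf} derives the results stated above. We omit the subscripts $\ka$ and $s$ when they are fixed, and write
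\[
A(\ka,s)=\av{\phi_\ka}_{\ka,s},\qquad \si=s+c-\al .
\]

We begin with some remarks on regularity. By (\ref{eq:hyp}) and $M(\infty)=1$, $|L|$ is bounded by a multiple of $1+|\log x|$. Since $f_{\ka,\al}'/f_{\ka,\al}=\al y-\ka x<\al$, we have $\phi<\al$. Near $t=-\infty$, $\phi$ is a convergent power series in $e^t$:
\begin{equation}
\phi=\al(1-\beta_0e^t+\cdots),\qquad\beta_0=(\al+\ka)/(\al+b).\label{eq:series}
\end{equation}
All limits at $-\infty$ used below follow from this expansion.

If $b\ge1$, then $M$ is the convolution of $f_{\ka,\al}$ with a distribution function, so $\phi>0$. Moreover, $\partial_\ka\log f_{\ka,\al}$ is $\log y$ plus a constant. The mean of $|\log y(t-z)|$ under the normalized integrand in (\ref{eq:M}) is at most $\log2$ for $t\le0$, and at most $\av{|\log y|}_{\ka,\al}/M(0)$ for $t\ge0$. Hence $\partial_\ka L$ and $\partial_\ka\phi$ are bounded in $t$, locally uniformly in $\ka$. By (\ref{eq:ric}), so is each $t$-derivative of $\phi$ and of $\partial_\ka\phi$. These bounds justify the differentiations under integral signs below.

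\subsection{Lemmas}\label{sec:lem}
We say that $g$ \emph{crosses zero upward} if, for some $t_0\in[-\infty,\infty]$, it is negative for $t<t_0$ and positive for $t>t_0$.

\begin{lem}\label{lem:elem}
{\rm(i)} Let $g\in C^1(\mathbb R)$ be bounded near $-\infty$, and let $g_0$ be continuous with a positive limit at $-\infty$. If $g'+g_0g$ is everywhere positive, everywhere negative, or identically zero, then so is $g$.

{\rm(ii)} If $g$ is $f_{\ka,s}$-integrable, crosses zero upward, and satisfies $\av g_{\ka,s}\ge0$, then $\av g_{\ka,s+1}>0$.
\end{lem}
\begin{pf}
For (i), the function $g(t)\exp(\int_0^tg_0)$ vanishes at $-\infty$, and its derivative has the sign of $g'+g_0g$. For (ii), $f_{\ka,s+1}$ is proportional to $xf_{\ka,s}$, and $\av{g\,\{x-x(t_0)\}}_{\ka,s}>0$.
\end{pf}

For $b\ge1$, define
\[
h=-\phi'/\phi,\qquad u=\al cy/\phi,\qquad\zeta=(\al y-\phi)/x .
\]
Dividing (\ref{eq:ric}) by $\phi$ and then differentiating, we get
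\begin{equation}
h=\phi-u+(c-\al)y+\ka x,\qquad u'=u(h-x),\qquad h'+(\phi+u+x)h=x(\phi+\ka).\label{eq:h}
\end{equation}
Lemma \ref{lem:elem}(i) gives $h>0$, so $\phi$ is strictly decreasing. Put $m=h'/h$ and $v=x(\phi+\ka)/h$. Then $m(-\infty)=1$ and
\begin{equation}
m=v-\phi-u-x,\qquad v'=v(y-m)-x\phi,\qquad m'=-vm+y(v-x)+(\phi-u)(h-x).\label{eq:m}
\end{equation}

\begin{lem}\label{lem:sign}
Let $b\ge1$. Then $\zeta$, $h-x$ and $-\zeta'$ have the sign of $\ka-b$ everywhere.
\end{lem}
\begin{pf}
Equations (\ref{eq:ric}) and (\ref{eq:h}) give
\begin{gather*}
\zeta'+(b+\phi)\zeta=(\ka-b)\phi,\qquad \zeta''+(b+\phi+h)\zeta'=-bh\zeta,\\
(h-x)'+(\phi+u)(h-x)=x\{x\zeta+(\ka-b)y\}.
\end{gather*}
Apply Lemma \ref{lem:elem}(i) to these equations in turn.
\end{pf}

In what follows, $\sum_\la$ runs over $\la=\ka,\ka+1,\dots$. Let
\[
\nu(z)=\frac{e^{-\ka z}}{1-e^{-z}},\qquad\bar\nu(z)=\int_z^\infty\nu=\sum_\la\frac{e^{-\la z}}\la,\qquad z>0,
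\]
and, for $b\ge1$,
\[
P_\la(t)=\int_0^\infty e^{-\la z}\frac{\phi(t+z)}{\phi(t)}dz,\qquad
Q_\la(t)=\int_0^\infty e^{-\la z}\frac{M'(t-z)}{M'(t)}dz,\qquad
\Omega=\sum_\la\frac{yP_\la Q_\la}\la .
\]

\begin{lem}\label{lem:deriv}
Let $b\ge1$ and $\ka,s>0$. Then $\Omega$ is positive and bounded, and
\[
\partial_\ka\Phi(\ka,s)=\av{\Omega\,(\si\phi-\al c)}_{\ka,s}.
\]
\end{lem}
\begin{pf}
Since $\phi$ decreases, $P_\la\le1/\la$. By (\ref{eq:h}) and $u\ge cy$,
\[
M''/M'=\phi-h=u+(\al-c)y-\ka x\ge\al y-\ka x .
\]
Therefore $(e^{\la t}M'/y)'\ge(\la+\al)e^{\la t}M'$, and integration gives $yQ_\la\le1/(\la+\al)$. Hence $\Omega$ is bounded.

The characteristic function of $f=f_{\ka,s}$ is $\Gamma(s+i\omega)\Gamma(\ka-i\omega)/\{\Gamma(s)\Gamma(\ka)\}$. Its logarithmic derivative in $\ka$ is $\sum_\la(-i\omega)/\{\la(\la-i\omega)\}$. It follows that
\begin{equation}
\partial_\ka f(t)=\int_0^\infty\bar\nu(z)f'(t-z)dz,\qquad\partial_\ka M(t)=\int_0^\infty\bar\nu(z)M'(t-z)dz.\label{eq:flow}
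\end{equation}
Let $\Lambda=f/M'$. Using (\ref{eq:flow}) and integrating $\int L\,\partial_\ka f$ by parts, we find
\[
\partial_\ka\Phi=\int_{\mathbb R}\int_0^\infty\bar\nu(z)\phi(t)M'(t-z)\{\Lambda(t)-\Lambda(t-z)\}\,dz\,dt .
\]
Write the difference as $\int_{t-z}^t\Lambda'$ and expand $\bar\nu$. The result is
\[
\sum_\la\frac1\la\iiint_{t_1<t_2<t_3}e^{-\la(t_3-t_1)}M'(t_1)\Lambda'(t_2)\phi(t_3)\,dt_1dt_2dt_3
=\int_{\mathbb R}\Lambda'M'\phi\,\frac\Omega y\,dt .
\]
Now $\Lambda'/\Lambda=sy-\ka x-M''/M'=\si y-u$, so $\Lambda'M'\phi=yf(\si\phi-\al c)$. This proves the formula. The same calculation with $|\Lambda'|$ gives a finite value, which justifies the change in the order of integration.
\end{pf}

\begin{lem}\label{lem:weight}
If $1<b\le\ka$, then $\Omega$ is strictly decreasing.
\end{lem}
\begin{pf}
Fix $\la\ge\ka$ and put
\[
\delta=\frac{P_\la'}{P_\la},\qquad\ep=-\frac{(yQ_\la)'}{yQ_\la},\qquad\Th=\la+v,\qquad\tau=\frac{uh}\Th .
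\]
It suffices to prove $\delta<\tau<\ep$. By Lemma \ref{lem:sign} and (\ref{eq:h}),
\begin{equation}
h\ge x,\qquad c\le u\le\ka-1,\qquad h+u\le\ka.\label{eq:bounds}
\end{equation}
In particular, $0<\tau<u<\Th$.

\emph{Step 1.} Let $\rho=m+u=v-\phi-x$. We claim that
\begin{equation}
\phi<\rho<u\qquad\text{wherever }m<0.\label{eq:rho}
\end{equation}
A component of $\{m<0\}$ has a finite left endpoint, since $m(-\infty)=1$. At that point $m=0$ and, by (\ref{eq:m}), $0\ge m'=y(\phi+u)+(\phi-u)(h-x)$. Hence $\phi<u=\rho$ there. On the component,
\[
\rho'=-vm+y(\rho+\phi)+\phi(h-x)
\]
is positive as long as $\rho>0$. Thus $\rho$ increases while $\phi$ decreases, and (\ref{eq:rho}) follows.

Consequently $v>\phi$ everywhere, whatever the sign of $m$. The function $g=h+y-m$ therefore satisfies
\[
g'+(h+v)g=h(h+y)+vh-(\phi-u)(h-x)>0,
\]
so $g>0$ by Lemma \ref{lem:elem}(i). This gives
\begin{equation}
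-v'=v(m-y)+x\phi<vh+x\phi=x(2\phi+\ka)<2x\Th.\label{eq:v}
\end{equation}
We shall also use $\tau'/\tau=h-x+m-v'/\Th$.

\emph{Step 2.} From $P_\la'=(\la+h)P_\la-1$ we get $\delta'=h'+\delta(\la+h-\delta)$. We show that
\begin{equation}
\tau'<h'+\tau(\la+h-\tau).\label{eq:tau1}
\end{equation}
After division by $\tau$, this says that
\[
T:=m(1-\Th/u)-v'/\Th+\tau-\la-x<0 .
\]
If $m\ge0$, then (\ref{eq:bounds}) and (\ref{eq:v}) give $T<x+u-\la<0$. If $m<0$, we use
\[
m=\rho-u,\qquad-v'<x\phi,\qquad\tau-u\le-u(v+u)/\Th,\qquad\Th=\la+\rho+\phi+x .
\]
Together with (\ref{eq:rho}) and the arithmetic-geometric mean inequality, these give
\begin{align*}
T&<2\rho+\phi-\frac{\rho\Th}u-\frac{u(\rho+\phi+x+u)-x\phi}\Th\\
&<2\rho+\phi-\frac{\rho\Th}u-\frac{u(2\rho+\phi)}\Th
\le2\rho+\phi-2\sqrt{\rho(2\rho+\phi)}<0 .
\end{align*}
This proves (\ref{eq:tau1}). Hence, if $\delta\ge\tau$ at some point, then $\delta>\tau$ at all later points. But $\tau\ge cx/(\la+\al+\ka)$ by (\ref{eq:bounds}), so $P_\la$ would tend to infinity, contrary to $P_\la\le1/\la$. Thus $\delta<\tau$.

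\emph{Step 3.} From $Q_\la'=1-(\la+\phi-h)Q_\la$ we have $\ep=x+\la+\phi-h-1/Q_\la$. Since $(\phi-h)'=uh-x(\ka+\phi-h)$, differentiation gives
\[
\ep'=uh+x(1+\la-\ka)-\ep(\la+\phi-h+2x-\ep).
\]
The corresponding inequality
\[
\tau'<uh+x(1+\la-\ka)-\tau(\la+\phi-h+2x-\tau)
\]
is equivalent to $-v'/\Th<u+\tau+x(1+\la-\ka)/\tau$. It holds by (\ref{eq:v}), because $\tau+x/\tau\ge2\sqrt x>2x$. Subtracting, we obtain
\[
(\ep-\tau)'+(\la+\phi-h+2x-\ep-\tau)(\ep-\tau)>0 .
\]
As $t\to-\infty$, $Q_\la\to1/(\la+\al)$ and $h,\ep,\tau\to0$. Lemma \ref{lem:elem}(i) now gives $\ep>\tau$.
\end{pf}

\begin{lem}\label{lem:q}
Let $1<b\le\ka$ and $G=\phi'+\phi^2+\ka\phi$, and define
\[
q(t)=\phi(t)-\int_0^\infty e^{-(\ka-1)z}G(t+z)\,dz .
\]
Then $q$ is bounded and crosses zero upward at a finite point. Moreover,
\begin{equation}
\av q_{\ka,s}=\frac{(\si-1)A(\ka,s)-\al c}{s+\ka-1}\quad(s>0),\qquad\av q_{\ka,\al+b}\le0.\label{eq:q}
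\end{equation}
\end{lem}
\begin{pf}
Let $\ell=\ka+\al-c>0$. By (\ref{eq:ric}), $G=y(\ell\phi+\al c)$, so $q$ is bounded. Put $H=2h-\phi-1$. Then $\phi H=(\ka-1)\phi-\phi'-G$, and hence
\begin{equation}
e^{-(\ka-1)t}q(t)=\int_t^\infty e^{-(\ka-1)z}\phi(z)H(z)\,dz.\label{eq:qH}
\end{equation}
We have $H(-\infty)=-\al-1$. For large $t$, $H$ is positive, since $h\ge x$ and $\phi\le\al y$. At a zero of $H$, (\ref{eq:h}) gives
\[
2y(\ell+\al c/\phi)=\phi+2\ka-1,\qquad H'=x(\phi+2\ka-1)-(\phi+1)(\phi/2+u),
\]
and therefore
\[
\frac{H'}y=2\ell-\al c+\frac{\al c}\phi-(\phi+2\ka-1)-\frac{(\phi+1)(\ell\phi+\al c)}{\phi+2\ka-1}.
\]
The right-hand side is strictly decreasing in $\phi$, hence strictly increasing in $t$. As $H'\ge0$ at the first zero of $H$, we have $H'>0$ at any later zero. So $H$ has at most two zeros, and there is a $t_1$ such that $H\le0$ before $t_1$ and $H>0$ after it. The function in (\ref{eq:qH}) thus increases strictly from $-\infty$ on $(-\infty,t_1]$ and is positive on $[t_1,\infty)$. This proves the crossing property.

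Since $(e^{(\ka-1)t}f/y)'=(s+\ka-1)e^{(\ka-1)t}f$, we have
\[
\av q=A-\frac{\av{G/y}}{s+\ka-1}=A-\frac{\ell A+\al c}{s+\ka-1},
\]
which is the identity in (\ref{eq:q}).

Finally, take averages in (\ref{eq:ric}) with $s=\al+c$, and use $\av{\phi'}=\av{(\ka x-sy)\phi}$. This gives
\[
2\ka\av{x\phi}=\av{2\al y\phi-\phi^2+\al cy}\le\al(\al+c)\av y=\al\ka\av x .
\]
Hence $A(\ka,\al+b)=\av{x\phi}/\av x\le\al/2$. At $s=\al+b$ we have $\si-1=2c$, so the inequality in (\ref{eq:q}) follows.
\end{pf}

\begin{lem}\label{lem:A}
Let $b>1$ and $s>0$.
\begin{itemize}
\item[\rm(i)] If $\ka\ge b$ and $(\si-1)A(\ka,s)\le\al c$, then $\partial_\ka A(\ka,s)>0$.
\item[\rm(ii)] Let $\si_0\in\{\si-1,\si\}$. If $\si_0A(\ka_0,s)\ge\al c$ for some $\ka_0\ge b$, then $\si_0A(\ka,s)\ge\al c$ and $\partial_\ka\Phi(\ka,s)>0$ for all $\ka\ge\ka_0$.
\end{itemize}
\end{lem}
\begin{pf}
(i) Define
\[
\mathcal Dg(t)=\partial_\ka g(t)+\int_0^\infty\{g(t)-g(t+z)\}\nu(z)\,dz
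\]
and $\xi=\mathcal D\phi$. The function $\xi$ is bounded, and (\ref{eq:flow}) gives $\partial_\ka A=\av\xi$. The operator $\mathcal D$ commutes with $d/dt$. With $J(t)=\int_0^\infty\{\phi(t)-\phi(t+z)\}^2\nu(z)dz>0$, we also have
\[
\mathcal D(\phi^2)=2\phi\xi-J,\qquad\mathcal DG=\xi'+(2\phi+\ka)\xi-J+\phi,\qquad\mathcal D(e^tG)=e^t(\mathcal DG+q-\phi).
\]
The last identity uses $(e^z-1)\nu(z)=e^{-(\ka-1)z}$. Equation (\ref{eq:ric}) can be written as
\[
\phi'+\phi^2+(c-\al)\phi-\al c+e^tG=0 .
\]
Applying $\mathcal D$ and multiplying by $y$, we obtain
\[
\xi'+\{2\phi+(c-\al)y+\ka x\}\xi=J-xq .
\]
The integrating factor $\Pi=M^2x^{c-\al}y^{-\ka}$ vanishes at $-\infty$. Therefore $\xi(t)>-\Pi(t)^{-1}\int_{-\infty}^t\Pi xq$, and
\begin{equation}
\partial_\ka A>-\int_{\mathbb R}q\,\omega\,dt,\qquad\omega(t)=x\Pi(t)\int_t^\infty\frac{f_{\ka,s}}\Pi .\label{eq:green}
\end{equation}

Regard $S=M/x^\al$ as a function of $y$. It is bounded above and bounded away from zero. A change of variable gives
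\[
\omega=\frac{x^{\al+b}y^\ka}{B(s,\ka)}\int_0^1(1-\ga y)^{s-\al-b}\ga^{2\ka-1}\Big\{\frac{S(y)}{S(\ga y)}\Big\}^2d\ga .
\]
In particular $\omega$ is integrable, which justifies the use of Fubini's theorem in (\ref{eq:green}). By Lemma \ref{lem:sign}, $d\log S/d\log y=\zeta$ is nondecreasing in $y$. Hence so is $S(y)/S(\ga y)$. The same is true of $\{(1-\ga y)/(1-y)\}^{s-\al-b}$ when $s\ge\al+b$, and of $(1-\ga y)^{s-\al-b}$ when $s<\al+b$.

Thus, with $s_*=\max\{s,\al+b\}$, the ratio $\omega/f_{\ka,s_*}$ is positive and nonincreasing in $t$. Let $C$ be its value at the zero of $q$. By Lemma \ref{lem:q} and the hypothesis, $\int q\omega\le C\av q_{\ka,s_*}\le0$. Now (\ref{eq:green}) proves (i).

(ii) The hypothesis implies $\si_0>0$. By (i), $\si_0A$ has a positive $\ka$-derivative wherever $\si_0A\le\al c$, so it cannot fall below $\al c$ after $\ka_0$. Both $\Omega$ and $\si\phi-\al c$ are strictly decreasing in $t$, the former by Lemma \ref{lem:weight}. Lemma \ref{lem:deriv} and the covariance inequality give $\partial_\ka\Phi>\av\Omega(\si A-\al c)\ge0$.
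\end{pf}

The last two lemmas are needed for $b\ge n_1/2$.

\begin{lem}\label{lem:profile}
If $\ka>b>0$, then $\phi\ge\al(1-e^{L/\al})$ wherever $L<0$.
\end{lem}
\begin{pf}
The function $g=\phi/\al<1$ satisfies
\begin{equation}
g'=\al g(y-g)+cy(1-g)-\ka xg.\label{eq:g}
\end{equation}
If $c\ge0$, then $g>0$ everywhere. If $c<0$, then $g'<0$ at any zero of $g$. In both cases there is a $t_0\le\infty$ such that $g>0$ before $t_0$ and $g<0$ after it. Since $L(\infty)=0$, we have $L\ge0$ on $[t_0,\infty]$.

For $t<t_0$, define $\beta(t)>0$ by $g=1/(1+\beta e^t)$. By (\ref{eq:series}), $\beta=\beta_0+\beta_1e^t+\cdots$ near $-\infty$. Equation (\ref{eq:g}) becomes
\[
\beta'/x=(\al+b)(\beta_0-\beta)e^{-t}+\beta(\ka-1-c\beta).
\]
Letting $t\to-\infty$ gives $(1+\al+b)\beta_1=\beta_0(\ka-b)(\al+1)/(\al+b)>0$. So $\beta'>0$ near $-\infty$. At a first zero of $\beta'$, the right-hand side of the display would have derivative $(\al+b)(\beta-\beta_0)e^{-t}>0$, which is impossible. Hence $\beta$ is increasing, and for $t<t_0$,
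\[
-\frac{L(t)}\al\le\int_t^{t_0}g(z)\,dz\le\int_t^\infty\frac{dz}{1+\beta(t)e^z}=-\log\{1-g(t)\}.
\]
This is the assertion.
\end{pf}

\begin{lem}\label{lem:logconcave}
If $1\le\ka<b$ and $\al-c\le16\ka-14$, then $h$ is strictly increasing.
\end{lem}
\begin{pf}
Suppose that $m$ has a zero, and consider the first one. There, by (\ref{eq:m}), $v=\phi+u+x$ and
\[
0\ge m'=y(\phi+u)-(\phi-u)(x-h).
\]
Since $h<x$ by Lemma \ref{lem:sign}, we must have $\phi>u$. By (\ref{eq:h}) and the definition of $v$,
\[
\phi-u=h-\ka x+(\al-c)y<(16\ka-14)y,\qquad x-h=\frac{x(u+x-\ka)}{\phi+u+x}<\frac{u+1-\ka}{2u+1}.
\]
It follows that $2u(2u+1)<(16\ka-14)(u+1-\ka)$. This is the same as $4(u-2\ka+2)^2+2(\ka-1)<0$, a contradiction. Hence $m>0$ everywhere.
\end{pf}

\subsection{Proofs}\label{sec:pf}

\begin{pf}[Proof of Proposition \ref{prp:risk}]
The substitution $\ga=e^{-z}$ in (\ref{eq:M}) shows that, for $r>0$,
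\[
\int_0^1\frac{(1-\ga)^c\ga^{\al-1}}{(r+\ga\|\X\|^2)^{\ka+\al}}d\ga=\frac{B(\al,\ka)}{r^\ka\|\X\|^{2\al}}M_\ka\Big(\log\frac{\|\X\|^2}r\Big).
\]
Inserting this into (\ref{eq:HK}) gives the first formula. We may take $\eta\|\X\|^2$ to be $\chi^2(p+2Z)$ given $Z$. Then $\log(\|\X\|^2/V)$ and $\log\{\|\X\|^2/(V+W)\}$ have conditional densities $f_{k,p/2+Z}$ and $f_{K,p/2+Z}$, which gives (\ref{eq:risk}).
\end{pf}

We prove Theorem \ref{thm:one} first, because the other two theorems use it.

\medskip
\begin{pf}[Proof of Theorem \ref{thm:one}]
If $b=1$, Lemma \ref{lem:deriv} gives $\partial_\ka\Phi=(s-\al)\av{\Omega\phi}$. Hence $D(p/2+z)$ has the sign of $a+z$, and (i) follows from (\ref{eq:risk}). If $b>1$, $a\le0$ and $s=p/2$, then $\si\phi-\al c=a\phi+c(\phi-\al)<0$. Lemma \ref{lem:deriv} then gives (ii).
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:main}]
\emph{Necessity.} By (\ref{eq:risk}) at $\theta=0$, dominance implies $D(p/2)\ge0$. Suppose that $b<\min\{1,k\}$, and let $\ka>b$. With $r=e^t$,
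\[
B(\al,\ka)\{M_\ka(t)-1\}=\int_0^\infty\{(1-z/r)^c1_{\{z<r\}}-1\}\frac{z^{\al-1}}{(1+z)^{\al+\ka}}dz .
\]
If $\ka<1$, dominated convergence shows that $r^\ka$ times this integral tends to
\[
\int_0^\infty\{(1-\ga)^{b-1}1_{\{\ga<1\}}-1\}\ga^{-\ka-1}d\ga
\]
as $r\to\infty$. This limit is strictly decreasing in $b$, and it vanishes at $b=\ka$ because $M_b=x^\al$. It is therefore positive for $b<\ka$. If $\ka\ge1$, the range $z>r/2$ contributes $O(r^{-\ka})$, while the contribution of $z<r/2$ is asymptotic to $(1-b)r^{-1}\int_0^{r/2}z^\al(1+z)^{-\al-\ka}dz$.

Thus, as $y\to0$, $L_\ka$ is asymptotic to a positive multiple of $y^\ka$ if $\ka<1$, to a positive multiple of $y\log(1/y)$ if $\ka=1$, and to $(1-b)\al y/(\ka-1)$ if $\ka>1$. Under $f_{\ka,s}$, $y$ has the ${\rm Beta}(\ka,s)$ distribution. The region where $y$ exceeds a fixed positive number contributes to $\Phi(\ka,s)$ an amount exponentially small in $s$. Hence, as $s\to\infty$,
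\[
\Phi(\ka,s)\sim\begin{cases}C_\ka s^{-\ka},&\ka<1,\\ C_1s^{-1}\log s,&\ka=1,\\ (1-b)\al\ka/\{(\ka-1)s\},&\ka>1,\end{cases}
\]
with $C_\ka>0$. Comparing $\ka=k$ with $\ka=K$, we get $D(s)<0$ for all large $s$. So all but finitely many coefficients of the power series $e^{\theta/2}E[D(p/2+Z)]$ in $\theta$ are negative. The series is therefore negative for large $\theta$, and dominance fails.

\smallskip
\emph{Sufficiency.} Assume (\ref{eq:scope}) and (\ref{eq:iff}). By (\ref{eq:risk}) and induction, it is enough to prove that
\begin{equation}
D(s)\ge0\quad\Longrightarrow\quad D(s+1)>0.\label{eq:step}
\end{equation}
For $b=1$, this holds because $D(s)$ has the sign of $s-\al$. Two cases remain.

\smallskip
\emph{Case 1: $1<b<k$.} Suppose first that $(\si-1)A(k,s)\ge\al c$. By Lemmas \ref{lem:q} and \ref{lem:elem}(ii), the same inequality holds with $(s,\si)$ replaced by $(s+1,\si+1)$. Lemma \ref{lem:A}(ii) then gives $\partial_\ka\Phi(\ka,s+1)>0$ for all $\ka\ge k$, so $D(s+1)>0$.

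Suppose next that $(\si-1)A(k,s)<\al c$. We claim that $A(K,s)>A(k,s)$. This is clear if $(\si-1)A(K,s)\ge\al c$. Otherwise, Lemma \ref{lem:A}(ii) shows that $(\si-1)A(\ka,s)<\al c$ for all $\ka\in[k,K]$, and the claim follows from Lemma \ref{lem:A}(i). Since $f_{\ka,s+1}=f_{\ka,s}-f_{\ka,s}'/s$, integration by parts gives
\[
D(s+1)-D(s)=\{A(K,s)-A(k,s)\}/s>0 .
\]
This proves (\ref{eq:step}).

\smallskip
\emph{Case 2: $b\ge k$.} Let $\ka_*=\min\{b,K\}$. We first check that $\phi_{\ka_*}>0$ and that $h_{\ka_*}=-\phi_{\ka_*}'/\phi_{\ka_*}$ is positive and strictly increasing. If $b\le K$, then $\phi_{\ka_*}=\al y$ and $h_{\ka_*}=x$. If $b>K$, then (\ref{eq:scope}) gives $K\ge1$ and $p/2\le17K-15$. Also $\al<p/2$, by Theorem \ref{thm:one}(ii) and $D(p/2)\ge0$. Hence $\al-c<16K-14$, and Lemma \ref{lem:logconcave} applies.

Define $\Psi$ on $(-\infty,0)$ by $\phi_{\ka_*}=\Psi(L_{\ka_*})$. Since $\Psi'(L_{\ka_*})=-h_{\ka_*}$, the function $\Psi$ is decreasing and strictly concave. The function $I(z)=z\Psi(\log z)$ on $(0,1)$ satisfies $M_{\ka_*}'=I(M_{\ka_*})$. It is concave, because $I'(M_{\ka_*})=\phi_{\ka_*}-h_{\ka_*}$ is decreasing in $t$. By (\ref{eq:coupling}) and Jensen's inequality, $M_k<1$ and $0<M_k'\le I(M_k)$. Therefore
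\begin{equation}
\phi_k\le\Psi(L_k)\ \text{ everywhere},\qquad\phi_K\ge\Psi(L_K)\ \text{ wherever }L_K<0.\label{eq:sandwich}
\end{equation}
The second statement is an equality if $\ka_*=K$. If $\ka_*=b<K$, it is Lemma \ref{lem:profile}, since then $\Psi(z)=\al(1-e^{z/\al})$.

Let $e^{-Y}\sim{\rm Beta}(k,K-k)$. By (\ref{eq:coupling}),
\begin{equation}
D(s)=\av U_{K,s},\qquad U(t)=L_K(t)-E[L_k(t+Y)].\label{eq:U}
\end{equation}
If $U(t)\le0$, then $L_K(t)<0$, and (\ref{eq:sandwich}) and Jensen's inequality give
\[
E[\phi_k(t+Y)]\le E[\Psi(L_k(t+Y))]<\Psi(E[L_k(t+Y)])\le\Psi(L_K(t))\le\phi_K(t).
\]
Thus $U'>0$ wherever $U\le0$, so $U$ crosses zero upward. Lemma \ref{lem:elem}(ii) gives (\ref{eq:step}).
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:explicit}]
For $b=1$, the claim follows because $D(p/2+z)$ has the sign of $a+z$. Let $b>1$. Since $\phi_b=\al y$, we have $A(b,s)=\al b/(s+b)$, and
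\[
\si A(b,s)-\al c=\frac{\al(s-\al b)}{s+b}.
\]
By Lemma \ref{lem:A}(ii) with $\si_0=\si$ and $\ka_0=b$,
\begin{equation}
\partial_\ka\Phi(\ka,s)>0\qquad\text{for all }\ka\ge b\text{ and }s\ge\al b.\label{eq:pos}
\end{equation}
The hypotheses say that $k\ge b$ and $p/2\ge\al b$. Hence $D(s)>0$ for all $s\ge p/2$, and the theorem follows from (\ref{eq:risk}).
\end{pf}

\begin{pf}[Proof of Corollary \ref{cor:threshold}]
We show that the continuous function $\al\mapsto D(p/2)/\al$ is strictly decreasing. Note that $L_b/\al=\log x$ does not depend on $\al$.

Suppose that $K>b$. Let $g_1$ and $g_2$ be the functions $\phi_K/\al$ for two values $\al_1<\al_2$. By Lemma \ref{lem:sign}, $0<g_1<y$, and by (\ref{eq:g}),
\[
(g_2-g_1)'+\{\al_2(g_1+g_2-y)+cy+Kx\}(g_2-g_1)=(\al_2-\al_1)g_1(y-g_1)>0 .
\]
Lemma \ref{lem:elem}(i) gives $g_2>g_1$. So $L_K(t)/\al=-\int_t^\infty\phi_K/\al$ is strictly decreasing in $\al$.

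Suppose that $k<b$, and let $e^{-Y}\sim{\rm Beta}(k,b-k)$. Then $L_k(t)/\al=\al^{-1}\log E[x(t-Y)^\al]$ is strictly increasing in $\al$, by the power mean inequality. At least one of $K>b$ and $k<b$ holds, so the monotonicity follows.

Next we show that $D(p/2)>0$ for small $\al$. If $K>b$, then $\Phi(K,p/2)>\Phi(b,p/2)$ for $\al<p/(2b)$. This follows from (\ref{eq:pos}) when $b>1$ and from Lemma \ref{lem:deriv} when $b=1$. If $k<b$, let $\tilde Y$ be an independent copy of $Y$. Monotone convergence and the strict concavity of $\log x$ give
\[
\lim_{\al\to0}\frac{\Phi(b,p/2)-\Phi(k,p/2)}\al=\big\langle\log x-E[\log x(\cdot+\tilde Y-Y)]\big\rangle_{b,p/2}>0 .
\]

On the other hand, at $a=0$ we have $D(p/2)=0$ if $b=1$ and $D(p/2)<0$ if $b>1$. Hence there is a unique root $a^*\ge0$, and it is positive when $b>1$. Theorem \ref{thm:main} gives the equivalence. The upper bound for $b=n_1/2>1$ follows from the strict inequality in Theorem \ref{thm:explicit}.
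\end{pf}

\end{document}
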